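\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1}\hskip 2mm{\it #2}\medskip}
\newcommand{\pf}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}
\centerline{Statistics}
\vskip 1.2cm
\begin{center}
{\LARGE Shortest simultaneous confidence bands for a trend,\\[2mm] from sparse to dense functional data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip 5mm \hrule \vskip 3mm

{\small\noindent{\bf Abstract}\medskip

\noindent Suppose that $n$ independent copies of a random process $X$ on $[0,1]^d$ are recorded with noise at $p$ fixed points, and that the trend $\mu=\E X$ lies in a H\"older ball. We construct simultaneous confidence bands for $\mu$ that are valid as $n,p\to\infty$ at arbitrary relative rates. Their half-width is the root-$n$ half-width for fully observed curves, plus an explicit function that depends neither on the level nor on the covariance of $X$. For Gaussian data and under mild conditions, we prove that no procedure can reduce this sum by a fixed multiple of $n^{-1/2}$, even when the second term dominates by a power of $n$. We also determine the smallest mean width among all bands, and attain it when the covariance and the noise level are unknown.
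\medskip

\noindent{\bf R\'esum\'e}\medskip

\noindent{\bf Bandes de confiance de largeur minimale pour une tendance.} Nous construisons des bandes de confiance pour la moyenne de $n$ courbes bruit\'ees, mesur\'ees en $p$ points, sans condition reliant $n$ et $p$. Leur demi-largeur est celle du cas de courbes enti\`erement observ\'ees, augment\'ee d'un terme d\'eterministe explicite. Dans le cas gaussien, cette somme est optimale \`a $o(n^{-1/2})$ pr\`es.}
\vskip 3mm \hrule

\section*{1.\hskip 3mm Introduction}

Instruments that record curves or images usually sample every subject at the same locations. The resulting data are described by
\begin{equation}\label{model}
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad 1\le i\le n,\ 1\le j\le p,
\end{equation}
where the $X_i$ are independent copies of a process $X$ on $\D=[0,1]^d$, the $t_j$ are fixed, and the $\varepsilon_{ij}$ are measurement errors. A basic task is to enclose the whole trend $\mu=\E X$ in a band that is as narrow as possible.

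Degras \cite{D08,D11} showed that, on a fine enough grid, smoothed estimators of $\mu$ obey the same functional central limit theorem as the unobserved sample mean $\overline X$, and he derived bands from the Gaussian limit $G$. Other estimators and calibrations have followed (e.g.\ \cite{CYT,LR,TS}, and \cite{Ba} for rough paths). If $\mu$ has smoothness $\beta$, however, the rate $n^{-1/2}$ is lost when $p$ falls below about $n^{d/(2\beta)}$ \cite{CY}. The closest work to ours is that of Berger, Hermann and Holzmann \cite{BHH}. They found the order of the minimax sup-norm risk in (\ref{model}), which has a sparse, an intermediate and a dense regime, and they proved asymptotic normality in the interior of the dense one. Bands for sparse random designs are studied in \cite{CH,KP}. Exact optimality results are known in ordinary regression, where Korostelev \cite{K} and Donoho \cite{Do2} obtained the leading constant of the sup-norm risk (see also \cite{Be,Ga}). To our knowledge, the shortest valid band in (\ref{model}) has not been determined. In particular, it is not known how discretization, noise and the variation between curves combine in its width.

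We show that they combine by addition. For a deterministic function $\omega=\omega_{n,p}$, which does not involve the law of $X$, and for every positive continuous $v$, we prove in the Gaussian case that
\begin{equation}\label{main}
\sup_{\widetilde\mu}\ \inf_{\mu}\ \PP\big\{|\widetilde\mu-\mu|\le\omega+n^{-1/2}v\ \text{ on }\D\big\}\ \longrightarrow\ \PP\{|G|\le v\ \text{ on }\D\}.
\end{equation}
Here $\widetilde\mu$ ranges over all estimators, $\mu$ ranges over a H\"older ball, and $p$ need only exceed some positive power of $n$. Thus $G$ governs the confidence level in all three regimes, including those in which no estimator is root-$n$ consistent.

Section 2 states the two halves of (\ref{main}). In Section 3 we find the minimal mean width of a band and give a data-driven band that attains it. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

\section*{2.\hskip 3mm Asymptotic error of nonparametric estimators}

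Write $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. Let $|\cdot|$ be the Euclidean norm and put
$$[f]_\beta=\max_{|\nu|=k}\ \sup_{x\ne y}\frac{|\partial^\nu f(x)-\partial^\nu f(y)|}{|x-y|^\alpha},\qquad \F=\{f\in C^k(\D):[f]_\beta\le L\},$$
where $|\nu|$ is the order of the multi-index $\nu$ and $\beta,L>0$ are given. We use the following assumptions.
\begin{enumerate}\itemsep0pt
\item[(A.1)] $Z=X-\mu$ is a second order process with a fixed law and covariance $R$. The processes $G_n=n^{1/2}(\overline X-\mu)$ converge weakly in $\ell^\infty(\D)$ to a Gaussian process $G$ with continuous paths.
\item[(A.2)] $\mu\in\F$.
\item[(A.3)] The functions with $[f]_\beta<\infty$ in the reproducing kernel Hilbert space of $R$ are dense in that space.
\item[(B.1)] $p=p(n)\to\infty$ as $n\to\infty$.
\item[(B.2)] The $\varepsilon_{ij}$ are i.i.d.\ and independent of the $X_i$. Their fixed law has mean zero, variance $\sigma^2>0$, and a finite moment of some order $r>2+d/\beta$.
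\item[(B.3)] For some constant $K$, the $t_j$ are at least $p^{-1/d}/K$ apart, and each point of $\D$ is within $Kp^{-1/d}$ of some $t_j$.
\end{enumerate}
Assumption (A.1) covers the mean-square continuous processes with H\"older or variation-bounded paths considered in \cite{D08}. Assumption (A.3) is needed only for the lower bounds. Set
\begin{equation}\label{h}
h=\max\Big\{p^{-1/d},\Big(\frac{\log(np)}{np}\Big)^{1/(2\beta+d)}\Big\},\qquad
\Lambda=\log\frac1h,\qquad \lambda=(2d\Lambda)^{1/2},\qquad \delta_*=\frac{\sigma\lambda}{n^{1/2}}.
\end{equation}
For a function $f$, let $\mathbf f=(f(t_1),\dots,f(t_p))$. The function $\omega$ in (\ref{main}) is
\begin{equation}\label{omega}
\omega(t)=\omega(t,\delta_*),\qquad \omega(t,\delta)=\sup\{f(t):f\in\F,\ |\mathbf f|\le\delta\}.
\end{equation}
We shall see that $\sup\omega$ and $\int_\D\omega$ are both of exact order $h^\beta$.

The maximal bias at $t$ of a weight vector $w\in\mathbb R^p$ is $b_t(w)=\sup_{f\in\F}|f(t)-\ip w{\mathbf f}|$. Let $w(t,\delta)$ be the shortest minimizer of the convex function $b_t(w)+\delta|w|$. With $\overline Y_j=n^{-1}\sum_iY_{ij}$, define
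\begin{equation}\label{est}
\widehat\mu_\delta(t)=\sum_{j=1}^pw_j(t,\delta)\overline Y_j,\qquad\widehat\mu=\widehat\mu_{\delta_*}.
\end{equation}
Inequalities between functions are meant on all of $\D$, and $\Gamma(v)=\PP\{|G|\le v\}$. As in \cite{VW}, inner or outer probabilities are used where measurability may fail.

\stat{Theorem 2.1}{Under (A.1), (A.2) and (B.1)--(B.3), we have $|\widehat\mu-\overline X|\le\omega+o_P(n^{-1/2})$, with a remainder that depends neither on $t$ nor on $\mu$. Consequently, for every continuous $v>0$,
$$\liminf_{n\to\infty}\ \inf_{\mu\in\F}\PP\{|\widehat\mu-\mu|\le\omega+n^{-1/2}v\}\ \ge\ \Gamma(v).$$}

The converse applies to all estimators, including randomized ones and those that use $R$ and $\sigma$.

\stat{Theorem 2.2}{Suppose in addition that $X$ and the errors are Gaussian, that (A.3) holds, and that $p\ge n^{c}$ for some $c>0$. Then for every continuous $v$,
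$$\limsup_{n\to\infty}\ \sup_{\widetilde\mu}\ \inf_{\mu\in\F}\PP\{|\widetilde\mu-\mu|\le\omega+n^{-1/2}v\}\ \le\ \Gamma(v).$$}

\noindent\emph{Remarks.}
\begin{enumerate}\itemsep0pt
\item[(1)] The duality between (\ref{omega}) and (\ref{est}) is classical in optimal recovery \cite{AK,Do1}, and bands that allow for the maximal bias go back at least to \cite{KSY}. The factor $\lambda$ and the use of independent peaks in lower bounds come from \cite{Do2,K}. Those arguments are accurate to $o(\omega)$, which can far exceed $n^{-1/2}$. Two devices give the accuracy needed here. An exponential cutoff localizes the extremal functions without leaving $\F$ (Lemma A.2). Each peak of the prior is also placed on a low random plateau, which makes both of its signs plausible given the data (Proposition A.5).
\item[(2)] The two terms add because errors of size almost $+\omega$ and $-\omega$ cannot be avoided in any fixed open set. Some of them therefore occur where $|G|-v$ is nearly maximal, and with the sign of $G$.
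\item[(3)] If $\beta\le1$, then $\omega(t)$ solves $\sum_j(\omega-L|t-t_j|^\beta)_+^2=\delta_*^2$. In the case $d=1$, $\beta=2$ of \cite{D08}, the weights reproduce affine functions and $b_t(w)=L\int_0^1|(t-u)_+-\sum_jw_j(t_j-u)_+|\,\mathrm du$.
\item[(4)] Assumption (A.3) holds if $[G]_\beta<\infty$ a.s. It holds for every stationary covariance, because the functions $\int R(\cdot,u)\phi(u)\,\mathrm du$ with $\phi\in C_c^\infty((0,1)^d)$ are smooth and dense. The same argument, restricted to $\int\phi=0$, covers fractional Brownian motions. Some such assumption is necessary. Take $d=1$, $\beta=2$, $Z(t)=\xi|t-\frac12|$ and $p\ge n^4$ equispaced points. A second difference of local averages at scale $1/n$ around $\frac12$ determines $\overline\xi$ up to $O_P(1/n)$, so that $\overline Z$ can be subtracted from the data.
\end{enumerate}

\section*{3.\hskip 3mm Simultaneous confidence bands}

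By Section 2, the band $\widehat\mu\pm(\omega+n^{-1/2}v)$ has asymptotic level $\Gamma(v)$, and no band of this width does better. We now let the shape of the band depend on the data. A band is any jointly measurable pair $\widetilde\mu\pm W$ with $W\ge0$. For $0<\gamma<1$, the minimal mean half-width is
$$W_n^*(\gamma)=\inf\Big\{a:\ \text{some band has }\inf_{\mu\in\F}\PP\Big(|\widetilde\mu-\mu|\le W,\ \int_\D W\le a\Big)\ge1-\gamma\Big\}.$$
Its analogue for the limit process, in the spirit of \cite{FR,N}, is
$$q_\gamma=\inf\Big\{\int_\D v:\ v>0\text{ continuous},\ \Gamma(v)\ge1-\gamma\Big\}.$$

\stat{Theorem 3.1}{Under the assumptions of Theorem 2.2, for every $A>0$,
$$W_n^*(\gamma)=\int_\D\omega+n^{-1/2}q_\gamma+o(n^{-1/2})+O(h^\beta\Lambda^{-A}).$$}

The last term is always $o(\int\omega)$. For large $A$ it is $o(n^{-1/2})$ as soon as $p\ge n^{d/(2\beta)}(\log n)^{-B}$ for some $B$, a range that contains both phase transitions of \cite{BHH}.

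To dispense with $R$ and $\sigma$, set aside the first $n_0=\lceil n^{1/2}\rceil$ curves. Let $t_{j'}$ be a nearest neighbor of $t_j$ and put
$$\widehat\sigma^2=\frac1{4p}\sum_j(Y_{1j}-Y_{2j}-Y_{1j'}+Y_{2j'})^2,\qquad \widehat\delta=\widehat\sigma\lambda(n-n_0)^{-1/2}.$$
Divide $\D$ into $\lceil\log p\rceil^d$ equal cubes, and turn each of the $n_0$ curves into a step function by averaging its observations over each cube. Let $\widehat R$ be the empirical covariance of these step functions, and define $\widehat\Gamma$ like $\Gamma$ with $\widehat R$ in place of $R$. Let $\widehat v$ minimize $\int v$ among the step functions on these cubes with $\widehat\Gamma(v)\ge1-\gamma$; this is a convex problem. Computing (\ref{est}) from the other $n-n_0$ curves, we obtain the band
\begin{equation}\label{band}
\widehat\mu_{\widehat\delta}(t)\pm\big(\omega(t,\widehat\delta)+n^{-1/2}\widehat v(t)\big)\qquad(t\in\D).
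\end{equation}

\stat{Theorem 3.2}{Assume (A.1), (A.2) and (B.1)--(B.3). Suppose also that $\min_tR(t,t)>0$ and that $\Delta_p=p^{-1}\sum_j\E(Z(t_j)-Z(t_{j'}))^2=o((\log p)^{-1/2})$. Then, uniformly in $\mu\in\F$, the band (\ref{band}) covers $\mu$ with probability at least $1-\gamma-o(1)$, and its mean half-width is at most $\int\omega+n^{-1/2}q_\gamma+o_P(n^{-1/2})$.}

\noindent\emph{Remarks.}
\begin{enumerate}\itemsep0pt
\item[(1)] Under either path assumption of \cite{D08}, $\Delta_p$ is bounded by a negative power of $p$.
\item[(2)] Theorem 3.1 shows that $n^{1/2}W_n^*(\gamma)\to q_\gamma$ if and only if $p/(n^{d/(2\beta)}\log n)\to\infty$. At the boundary, root-$n$ bands exist but must be wider than the central limit theorem suggests. For instance, if $d=\beta=1$, $t_j=j/p$ and $p\sim a\,n^{1/2}\log n$, then Remark (3) of Section 2 gives
$$n^{1/2}W_n^*(\gamma)\ \longrightarrow\ q_\gamma+\big(3L\sigma^2/(2a)\big)^{1/3}.$$
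\end{enumerate}

\section*{4.\hskip 3mm Discussion}

Our results split simultaneous inference in model (\ref{model}) into two separate problems. The first is deterministic: it involves the design, the noise level and the smoothness class, and its solution replaces both bandwidth selection and bias correction. The second is the choice of a profile $v$ for $G$. Any positive continuous profile that is valid for fully observed curves may be used, for example one chosen for fairness as in \cite{Ba,LR}.

There are three limitations. The class $\F$ must be specified, as is usual for uniformly valid nonparametric inference \cite{Lo}. The lower bounds concern Gaussian data, and other known distributions may allow shorter bands. Finally, when $p$ is smaller than $n^{d/(2\beta)}$ by a power of $n$, optimality to $o(n^{-1/2})$ is proved for every prescribed profile (Theorem 2.2), whereas for data-dependent shapes Theorem 3.1 gives only a relative error $O(\Lambda^{-A})$.

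\section*{Appendix.\hskip 3mm Proofs}

Throughout, $n$ is large and the constants $c,C>0$ do not depend on $n$, $t$ or $\mu$. Put $m=ph^d$. By (\ref{h}),
\begin{equation}\label{facts}
m\ge1,\qquad nm\ge h^{-2\beta},\qquad\Lambda\asymp\log p,\qquad\delta_*\le Ch^\beta m^{1/2}.
\end{equation}
According to which term attains the maximum in (\ref{h}), either $m=1$ (\emph{case I}) or $\delta_*\asymp h^\beta m^{1/2}$ (\emph{case II}). By (B.3), a cube in $\D$ of side $\rho\ge Cp^{-1/d}$ contains of the order of $p\rho^d$ design points. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, supported in the open unit ball and equal to $1$ for $|x|\le\frac12$, and write $\chi_{t,\rho}=\chi((\cdot-t)/\rho)$.

If $[f]_\beta\le C$ and $\|f\|_\infty\le Ch^\beta$, then Taylor's formula on cubes of side $h$ and the equivalence of norms on polynomials give, with a new constant $C$,
\begin{equation}\label{LK}
\|\partial^\nu f\|_\infty\le Ch^{\beta-|\nu|},\qquad|\partial^\nu f(x)-\partial^\nu f(y)|\le Ch^{k-|\nu|}|x-y|^\alpha\qquad(|\nu|\le k).
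\end{equation}

Centered Gaussian measures on $C(\D)$ are log-concave and charge every centered ball \cite{Bo}. Hence $\log\Gamma$ is concave on bounded functions. Writing $v-\eta$ as a convex combination of $v$ and $v-c_0/2$, we get
\begin{equation}\label{lc}
\Gamma(v-\eta)\ge\Gamma(v)\,\Gamma(c_0/2)^{2\eta/c_0}\qquad(v\ge c_0\ge2\eta>0),
\end{equation}
with $\Gamma(c_0/2)>0$. Also, $q_\gamma$ is a finite convex function of $\log(1-\gamma)$, so it is continuous in $\gamma$.

\subsection*{The optimal weights}

In this part $\delta\asymp\delta_*$, and $w=w(t)=w(t,\delta)$.

\stat{Lemma A.1}{Every $f\in\F$ with $|\mathbf f|\le\delta$ has $\|f\|_\infty\le Ch^\beta$, and $\int\omega(t,\delta)\,\mathrm dt\asymp h^\beta$. The supremum in (\ref{omega}) is attained at some $f^*=f^*_t$, and
\begin{equation}\label{dual}
b_t(w)+\delta|w|=\omega(t,\delta),\qquad\textstyle\sum_jw_j=1,\qquad\mathbf f^*=\delta w/|w|.
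\end{equation}}

\pf{Proof.} Let $Q\subset\D$ be a cube of side $C_0h$ and $P$ a polynomial of degree at most $k$. By Markov's inequality for polynomials, $|P|\ge\frac12\sup_Q|P|$ on a subcube of side $cC_0h$. For large $C_0$ this gives $\sup_QP^2\le Cm^{-1}\sum_{t_j\in Q}P(t_j)^2$. Applied to a Taylor polynomial of $f\in\F$, it yields $\|f\|_\infty\le C(h^\beta+m^{-1/2}|\mathbf f|)$. The first claim follows from (\ref{facts}), and $f^*$ exists by the Arzel\`a--Ascoli theorem. For small $c$, the function $c'h^\beta\chi_{t,ch}$ with a suitable $c'>0$ is feasible for all $t$ in case II. In case I it is feasible for all $t$ at distance at least $ch$ from the design. So $\int\omega\asymp h^\beta$.

Clearly $\omega(t,\delta)\le b_t(w')+\delta|w'|$ for every $w'$. The function $y\mapsto\sup\{f(t):f\in\F,\ |\mathbf f-y|\le\delta\}$ is concave and finite near $0$, so it has a supergradient $w'$ at $0$. Thus $f(t)\le\omega(t,\delta)+\ip{w'}y$ whenever $f\in\F$ and $|\mathbf f-y|\le\delta$. Minimizing over $y$ and using $\F=-\F$ gives $b_t(w')+\delta|w'|\le\omega(t,\delta)$, which proves the first identity. The second holds because $\F$ contains all constants. Finally $\ip w{\mathbf f^*}\ge f^*(t)-b_t(w)=\delta|w|$, which forces the third. \eop

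\stat{Lemma A.2}{For each $C_0$ there is $\theta\in(0,1)$ with the following property. Let $f\in\F$ and $f^\circ\in\frac12\F$ be bounded in absolute value by $C_0h^\beta$. Let $\psi:\D\to(0,1]$ be smooth, with $|\partial^\nu\psi|\le(\theta/h)^{|\nu|}\psi$ for $|\nu|\le k+1$. Then $F=(1-\psi)f+\psi f^\circ\in\F$.}

\pf{Proof.} Fix $|\nu|=k$ and $x,y$ with $\psi(x)\ge\psi(y)$. Put $g=f^\circ-f$ and $\Delta u=u(x)-u(y)$. By Leibniz's rule, $\Delta\partial^\nu F$ is the sum of
$$(1-\psi(x))\,\Delta\partial^\nu f+\psi(x)\,\Delta\partial^\nu f^\circ$$
and of boundedly many terms of the forms
$$\partial^{\nu'}\psi(x)\,\Delta\partial^{\nu-\nu'}g\quad(0\ne\nu'\le\nu),\qquad\partial^{\nu-\nu'}g(y)\,\Delta\partial^{\nu'}\psi\quad(\nu'\le\nu).$$
The first expression is at most $L(1-\psi(x)/2)|x-y|^\alpha$ in absolute value. If $|x-y|\le h/\theta$, then $\psi\le C\psi(x)$ on the segment $[x,y]$. Together with $\psi(y)\le\psi(x)$, this gives in all cases
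$$|\Delta\partial^{\nu'}\psi|\le C\psi(x)(\theta/h)^{|\nu'|}\min(1,\theta|x-y|/h)\le C\psi(x)(\theta/h)^{|\nu'|+\alpha}|x-y|^\alpha.$$
By (\ref{LK}) for $g$, the remaining terms add up to at most $C\theta^\alpha\psi(x)|x-y|^\alpha$. Choose $\theta$ with $C\theta^\alpha\le L/2$. \eop

\stat{Lemma A.3}{We have $\sum_je^{c|t_j-t|/h}|w_j|\le C$, $\max_j|w_j|\le C/m$ and $|w|\asymp m^{-1/2}$.}

\pf{Proof.} Let $f^\circ=-cp^{-\beta/d}\sum_j\mathrm{sign}(w_j)\chi_{t_j,\rho}$ with $\rho=p^{-1/d}/(3K)$. It lies in $\frac12\F$ for small $c$. Let $\psi$ be one of the $2d$ functions $x\mapsto\exp(\theta(\pm x_l-1)/h)$, $1\le l\le d$. By Lemma A.2, $F=(1-\psi)f^*+\psi f^\circ\in\F$. Hence $F(t)-\ip w{\mathbf F}\le b_t(w)=f^*(t)-\ip w{\mathbf f^*}$, that is,
$$\sum_jw_j\psi(t_j)(f^*-f^\circ)(t_j)\le\psi(t)(f^*-f^\circ)(t).$$
Divide by $\psi(t)$, use (\ref{dual}), and add over the choices of $\psi$. This gives
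$$\sum_je^{c|t_j-t|/h}\Big(\frac{\delta w_j^2}{|w|}+p^{-\beta/d}|w_j|\Big)\le Ch^\beta.$$
In case I all the upper bounds follow at once. In case II, (\ref{dual}) gives $|w|\le Ch^\beta/\delta\le Cm^{-1/2}$ and $|w_j|=|w||f^*(t_j)|/\delta\le C/m$. Moreover $\sum_je^{c|t_j-t|/h}w_j^2\le C/m$ and $\sum_je^{-c|t_j-t|/(2h)}\le Cm$, so the Cauchy--Schwarz inequality proves the first claim with $c/4$ in place of $c$. In both cases, the $O(m)$ weights with $|t_j-t|\le Ch$ add up to at least $\frac12$. Thus $|w|\ge cm^{-1/2}$. \eop

Since $\omega(t,\delta')\le b_t(w)+\delta'|w|$, it follows that
\begin{equation}\label{lip}
|\omega(t,\delta')-\omega(t,\delta)|\le Cm^{-1/2}|\delta'-\delta|\qquad(\delta,\delta'\asymp\delta_*).
\end{equation}

\stat{Lemma A.4}{Let $\eta=1/(m\Lambda)$. There is $\mathcal N\subset\D$ with $\log\#\mathcal N\le d\Lambda+C\log^{d+1}(1/\eta)$ such that, for every $t\in\D$, some $s\in\mathcal N$ satisfies
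$$\sum_j\Big|w_j(t)-\frac{|w(t)|}{|w(s)|}w_j(s)\Big|\le C\eta.$$}

\pf{Proof.} It suffices to treat each of $O(h^{-d})$ cubes of side $h$ separately. For $t$ in such a cube, Lemma A.3 shows that $w(t)$ has $\ell^1$-mass at most $\eta$ outside a fixed set of $Cm\log^d(1/\eta)$ coordinates.

In case I, the remaining coordinates lie in an $\ell^1$-ball of radius $C$ and dimension $C\log^d(1/\eta)$. This ball is a union of $\exp(C\log^{d+1}(1/\eta))$ sets of diameter $\eta$. Choose one point $s$ for each set that is met, and use $|w|\asymp1$.

In case II, take a grid of mesh $h\eta^{4/\alpha}$ and let $s$ be the grid point nearest to $t$. By (\ref{LK}), applied to $f_t^*$ and $f_s^*$, we have $f_t^*(s)\ge\omega(s,\delta)-Ch^\beta\eta^4$. Hence $\ip{w(s)}{\mathbf f_t^*}\ge\delta|w(s)|-Ch^\beta\eta^4$. As $\delta|w(s)|\asymp h^\beta$, (\ref{dual}) shows that $w(s)/|w(s)|$ and $w(t)/|w(t)|$ are at distance at most $C\eta^2$. The Cauchy--Schwarz inequality on the remaining coordinates concludes the proof. \eop

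\subsection*{Proof of Theorem 2.1}

For later use we treat $\widehat\mu_\delta$ for any sequence $\delta=\delta_*+o(n^{-1/2})$. With $\overline\varepsilon=(n^{-1}\sum_i\varepsilon_{ij})_j$,
\begin{equation}\label{dec}
|\widehat\mu_\delta(t)-\overline X(t)|\le b_t(w(t))+n^{-1/2}\big|\ip{w(t)}{\mathbf G_n}-G_n(t)\big|+|\ip{w(t)}{\overline\varepsilon}|.
\end{equation}
By Lemma A.3, the identity $\sum_jw_j=1$ and (A.1),
$$\sup_t|\ip{w(t)}{\mathbf G_n}-G_n(t)|\le C\sup_{|x-y|\le\sqrt h}|G_n(x)-G_n(y)|+Ce^{-c/\sqrt h}\|G_n\|_\infty=o_P(1).$$

Now truncate the errors at $M=(nm)^{1/2}\Lambda^{-2}$. By (\ref{facts}), the probability that some error is affected is at most $CnpM^{-r}\le C\Lambda^{2r}h^{\beta(r-2)-d}\to0$. Since $\sum_jw_j=1$, centering the truncated errors changes $n^{1/2}\ip{w(t)}{\overline\varepsilon}$ by at most $Cn^{1/2}M^{1-r}\le C\Lambda^2M^{2-r}\to0$. Let $e_j$ be $n^{-1/2}$ times the sum over $i$ of the truncated and centered errors at $t_j$.

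Bernstein's inequality gives $\max_j|e_j|=O_P((m\Lambda)^{1/2})$. As $\max_j|w_j|\le C/m$, it also gives, for each $s$ and $x>0$,
$$\PP\big\{|\ip{w(s)}e|>\sigma|w(s)|(2x)^{1/2}+Cxm^{-1/2}\Lambda^{-2}\big\}\le2\exp(-x).$$
Take $x=d\Lambda+C\log^{d+1}(m\Lambda)$ with $C$ large, and sum over $s\in\mathcal N$. Because $m^{-1/2}\log^{d+1}(m\Lambda)\le C\log^{d+1}\Lambda=o(\lambda)$, we get $|\ip{w(s)}e|\le\sigma\lambda|w(s)|+o_P(1)$ uniformly on $\mathcal N$. Lemma A.4 extends this bound to $\D$, since $\eta\max_j|e_j|=o_P(1)$ and $|w(t)|/|w(s)|\le C$.

The right side of (\ref{dec}) is therefore at most $b_t(w(t))+\delta_*|w(t)|+o_P(n^{-1/2})$. By (\ref{dual}) and (\ref{lip}), this equals $\omega(t)+o_P(n^{-1/2})$. For each $\eta>0$, the portmanteau theorem now bounds the lower limit in the statement from below by $\Gamma(v-\eta)$. Let $\eta\to0$ and use (\ref{lc}). \eop

\subsection*{Proofs of Theorems 2.2 and 3.1}

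Put $\zeta=\exp(-\log^2\Lambda)$, which is eventually smaller than every power of $\Lambda$. Both lower bounds follow from one Bayesian statement.

\stat{Proposition A.5}{Under the assumptions of Theorem 2.2, fix $\eta>0$, and then any sufficiently fine partition $\mathcal P$ of $\D$ into equal cubes. There are random trends $\mu=\mu_n$ with $\PP\{\mu\in\F\}\to1$ and the following property. For any sequence of bands $\widetilde\mu\pm W$ there are events $\Omega$ and random functions $\widetilde v$, constant on the cells of $\mathcal P$, such that on $\Omega$
\begin{equation}\label{width}
W\ge\omega+n^{-1/2}(\widetilde v-3\eta)\quad\text{outside a set $E$ of Lebesgue measure at most }2\zeta^{1/2},
\end{equation}
and such that, for any events $T$ determined by the bands,
\begin{equation}\label{cover}
\PP\big(\{|\widetilde\mu-\mu|\le W\}\cap T\big)\le\E\big[1_{T\cap\Omega}\,\Gamma(\widetilde v)\big]+2\eta+o(1).
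\end{equation}}

\pf{Proof. Step 1: peaks and plateaus.} Set
$$\tau=2\log\Lambda,\qquad\rho_0=h\Lambda^{1/(4d)},\qquad\rho_1=h/\zeta,\qquad\lambda_0^2=\lambda^2-6\Lambda^{1/3},\qquad\delta_0=\sigma\lambda_0n^{-1/2}.$$
Let $f_t^*$ and $w(t)$ refer to $\delta_0$. The feasible set in (\ref{omega}) is compact in $C(\D)$, so $f_t^*$ can be chosen measurably in $t$. Define the plateau
$$g_t=\sigma\lambda^{-1}(nm)^{-1/2}\chi_{t,\rho_0}.$$
For $|l|\le\tau^2\lambda$ we have $[lg_t]_\beta\le L\kappa_1$, where $\kappa_1=C\tau^2(nm)^{-1/2}\rho_0^{-\beta}$. Let $\kappa_2=\min(n^{-1/4},\Lambda n^{-1/2})$ and $\kappa=\kappa_1+\kappa_2$. By (\ref{facts}),
$$\kappa\to0,\qquad\kappa h^\beta=o(n^{-1/2}),\qquad n^{1/2}\kappa_2\to\infty.$$
Define the peak
$$f_t=(1-\kappa)(1-\psi_t)f_t^*,\qquad\psi_t=\exp(-\chi_{t,\rho_1}\log n).$$
It vanishes outside the ball of radius $\rho_1$ around $t$. We have $|\partial^\nu\psi_t|\le(C\zeta h^{-1}\log n)^{|\nu|}\psi_t$ for $|\nu|\le k+1$, and $\zeta\log n\to0$ because $p\ge n^c$. Lemma A.2 with $f^\circ=0$ therefore yields
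\begin{equation}\label{semi}
[\pm f_t+lg_t]_\beta\le L(1-\kappa_2)\qquad(|l|\le\tau^2\lambda).
\end{equation}
Since $\lambda-\lambda_0\to0$, (\ref{lip}) gives, uniformly in $t$,
\begin{equation}\label{height}
f_t(t)=(1-\kappa)(1-n^{-1})\,\omega(t,\delta_0)=\omega(t)-o(n^{-1/2}).
\end{equation}
The vectors $A_t=n^{1/2}\mathbf f_t/\sigma$ and $B_t=n^{1/2}\mathbf g_t/\sigma$ satisfy
\begin{equation}\label{AB}
|A_t|\le\lambda_0,\qquad|B_t|\le C\Lambda^{1/8}/\lambda,\qquad\ip{A_t}{B_t}\ge c.
\end{equation}
The first two bounds are immediate. For the third, note that $\psi_t=1/n$ on the support of $g_t$. By (\ref{dual}),
$$\ip{A_t}{B_t}=(1-\kappa)(1-n^{-1})\,\frac{\lambda_0}{\lambda m^{1/2}|w(t)|}\sum_jw_j(t)\chi_{t,\rho_0}(t_j).$$
By Lemma A.3, the sum tends to $1$ uniformly and $m^{1/2}|w(t)|\le C$.

\pf{Step 2: the prior.} Divide $\D$ into equal cubes $Q$ with side between $h\zeta^{-2}$ and $2h\zeta^{-2}$. The \emph{core} of $Q$ consists of its points at distance at least $2^{1/\alpha}\rho_1$ from its boundary. The cores cover $\D$ up to measure $O(\zeta)$. Independently of the others, each cube receives a \emph{mark} $(t,s,l)$ with probability $\zeta$. The mark is uniformly distributed over points $t$ of the core, signs $s=\pm1$ and integers $|l|\le\tau^2\lambda$. Let $\mu_1$ be the sum of $sf_t+lg_t$ over all marks.

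By (\ref{semi}), the derivatives of order $k$ of each summand are bounded by $L(1-\kappa_2)\rho_1^\alpha$. The supports of different summands are at least $2^{1/\alpha}\rho_1$ apart. Hence $[\mu_1]_\beta\le L(1-\kappa_2)$.

By (A.3), the reproducing kernel Hilbert space has an orthonormal basis $(\phi_i)$ with $[\phi_i]_\beta<\infty$. As $G_n$ has the law of $G$, we can write $G_n=\sum_i\xi_i\phi_i$, with independent standard normal $\xi_i$ and a.s.\ uniform convergence \cite{Bo}. With further independent standard normal $\xi_i'$ and constants $M,N$, let
$$H=M\sum_{i\le N}\xi_i'\phi_i,\qquad\mu=\mu_1+n^{-1/2}H.$$
Then $\PP\{\mu\in\F\}\to1$, because $n^{1/2}\kappa_2\to\infty$.

Let $z=n^{1/2}(\boldsymbol\mu_1+\overline\varepsilon)/\sigma$. Let $\mathcal Y$ be the $\sigma$-field generated by $z$, by the variables $\xi_i+M\xi_i'$ $(i\le N)$ and $\xi_i$ $(i>N)$, by the residuals $Y_{ij}-\overline Y_j$, and by any randomization used in the band. The band is $\mathcal Y$-measurable. By normality, the residuals are independent of $(G_n,\overline\varepsilon)$ and of the prior variables. Consequently $H=\widehat H+G'$, where $\widehat H$ is $\mathcal Y$-measurable, and $G'$ is independent of $\mathcal Y$ and the marks jointly, with the law of $M(1+M^2)^{-1/2}\sum_{i\le N}\xi_i\phi_i$.

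Fix $M$ and $N$ so large that $G'$ can be coupled with $G$ within uniform distance $\eta$, with probability at least $1-\eta$. Take $\mathcal P$ so fine that, with probability at least $1-\eta$, $G'$ oscillates by at most $\eta$ on every cell.

\pf{Step 3: the posterior.} Given $\mathcal Y$, the cubes $Q$ are still independent. The likelihood ratio of the mark $(t,s,l)$ against the absence of a mark is $\mathcal L(t,s,l)$, where
\begin{equation}\label{LRatio}
\log\mathcal L(t,s,l)=s\ip{A_t}{z-lB_t}-\tfrac12|A_t|^2+l\ip{B_t}z-\tfrac12l^2|B_t|^2.
\end{equation}
The normalizing constant of the posterior in $Q$ is $\mathcal L_Q=1-\zeta+\zeta\overline{\mathcal L}$, where $\overline{\mathcal L}$ is the average of $\mathcal L$ over the marks of $Q$. Let $S$ be the set of points $t$, lying in the core of some $Q$, such that
$$\mathcal L_Q\le1/\zeta,\qquad|\ip{A_t}z|\le\tau|A_t|,\qquad|\ip{B_t}z|\le\tau|B_t|.$$
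If $Q$ has no mark, the coordinates of $z$ in $Q$ are independent standard normal variables and $\mathcal L_Q$ has mean $1$. So each core point lies outside $S$ with probability $O(\zeta)$. The event $\Omega$ that $\D\setminus S$ has measure at most $\zeta^{1/2}$ thus has probability tending to $1$.

For $t\in S$, let $l(t)$ be an integer nearest to $\ip{A_t}z/\ip{A_t}{B_t}$. By (\ref{AB}), $|l(t)|\le C\tau\lambda\le\tau^2\lambda$ and $|\ip{A_t}{z-l(t)B_t}|\le C\Lambda^{1/8}$. Then (\ref{LRatio}) gives, \emph{for both signs} $s$,
$$\log\mathcal L(t,s,l(t))\ge-\tfrac12\lambda_0^2-C\tau^2\Lambda^{1/4}\ge-d\Lambda+2\Lambda^{1/3}.$$
The posterior density of the mark $(t,s,l(t))$ with respect to $\mathrm dt$ is therefore at least
$$\frac{c\,\zeta}{\tau^2\lambda\,(h\zeta^{-2})^d}\cdot\zeta\cdot h^d\exp(2\Lambda^{1/3})\ge\exp(\Lambda^{1/3}).$$
Let $s$ be a sign and $S'\subset S$ a $\mathcal Y$-measurable set of measure at least $\zeta$. By the independence of the cubes,
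\begin{equation}\label{hit}
\PP\{\text{there is no mark }(t,s,l(t))\text{ with }t\in S'\mid\mathcal Y\}\le\exp\big(-\zeta\exp(\Lambda^{1/3})\big)\to0.
\end{equation}

\pf{Step 4: conclusion.} For $t\in S$, put
$$U^\pm(t)=n^{1/2}\big\{\widetilde\mu(t)-l(t)g_t(t)\pm(W(t)-f_t(t))\big\}-\widehat H(t).$$
If the band covers $\mu$, then a mark $(t,+1,l(t))$ forces $G'(t)\le U^+(t)$, and a mark $(t,-1,l(t))$ forces $G'(t)\ge U^-(t)$.

Work on $\Omega$. For a cell $D\in\mathcal P$, let $U_D^+$ be the smallest $y$ for which $\{t\in D\cap S:U^+(t)\le y\}$ has measure at least $\zeta$. Let $U_D^-$ be the largest $y$ for which $\{t\in D\cap S:U^-(t)\ge y\}$ has measure at least $\zeta$. Define
$$\widetilde v=\tfrac12(U_D^+-U_D^-)+2\eta\quad\text{on }D.$$
On $D\cap S$, apart from a set of measure at most $2\zeta$,
$$n^{1/2}(W(t)-f_t(t))=\tfrac12(U^+(t)-U^-(t))\ge\widetilde v(t)-2\eta.$$
Together with (\ref{height}), this proves (\ref{width}).

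Apply (\ref{hit}) to the two level sets that define $U_D^\pm$, for each of the finitely many cells. Apart from an event of probability $\eta+o(1)$, coverage implies
$$U_D^--\eta\le G'\le U_D^++\eta\quad\text{on every }D\in\mathcal P.$$
Given $\mathcal Y$, this says that $G'$ lies in a translate of the symmetric convex set $\{|f|\le\widetilde v-\eta\}$. By Anderson's inequality \cite{An}, a translation cannot increase the centered Gaussian measure of such a set. By the choice of $M$ and $N$, the conditional probability is therefore at most $\Gamma(\widetilde v)+\eta$. This proves (\ref{cover}). \eop

\pf{Proof of Theorem 2.2.} Let $\widetilde\mu$ be any sequence of estimators. Apply Proposition A.5 with $W=\omega+n^{-1/2}v$, taking $\mathcal P$ so fine that $v$ oscillates by at most $\eta$ on each cell. Every cell has points outside $E$, so (\ref{width}) gives $\widetilde v\le v+4\eta$ on $\Omega$. The infimum over $\F$ of the coverage probability is at most the Bayesian coverage probability divided by $\PP\{\mu\in\F\}$. By (\ref{cover}), it is at most $\Gamma(v+4\eta)+2\eta+o(1)$. Let $\eta\downarrow0$. \eop

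\pf{Proof of Theorem 3.1.} By the continuity of $q_\gamma$, there are continuous $v>0$ with $\Gamma(v)>1-\gamma$ and $\int v$ arbitrarily close to $q_\gamma$. Theorem 2.1 then gives the upper bound.

For the lower bound, let $q<q_\gamma$ and choose $\eta$ with $\gamma+3\eta<1$ and $q+4\eta<q_{\gamma+3\eta}$. For any sequence of bands, let
$$T=\Big\{\int W\le\int\omega+n^{-1/2}q-h^\beta\Lambda^{-A}\Big\}.$$
Since $\int_E\omega\le Ch^\beta\zeta^{1/2}\le h^\beta\Lambda^{-A}$, (\ref{width}) gives $\int_{\D\setminus E}\widetilde v\le q+3\eta$ on $T\cap\Omega$. If $\Gamma(\widetilde v)>0$, then $\widetilde v\ge0$. As $\widetilde v$ is constant on fixed cells, it follows that $\int\widetilde v\le q+4\eta$. So $\widetilde v$ has a positive continuous majorant with integral less than $q_{\gamma+3\eta}$, and $\Gamma(\widetilde v)<1-\gamma-3\eta$. The right side of (\ref{cover}) is thus at most $1-\gamma-\eta+o(1)$. Hence $W_n^*(\gamma)\ge\int\omega+n^{-1/2}q-h^\beta\Lambda^{-A}$ for large $n$. \eop

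\subsection*{Proof of Theorem 3.2}

Neither $\widehat\sigma$ nor $\widehat v$ depends on $\mu$. By (B.3), each design point is the nearest neighbor of boundedly many others. On expanding the square in $\widehat\sigma^2$, the pure noise term has mean $\sigma^2$ and variance $O(1/p)$, the cross term has mean zero and variance $O(1/p)$, and the remaining nonnegative term has mean $\Delta_p/2$. Hence $\lambda(\widehat\sigma-\sigma)=o_P(1)$. By (\ref{lip}) and (\ref{facts}),
\begin{equation}\label{plug}
\sup_t|\omega(t,\widehat\delta)-\omega(t)|\le o_P(n^{-1/2})+Ch^\beta n_0/n=o_P(n^{-1/2}).
\end{equation}
The proof of Theorem 2.1 applies, with the same $h$, to the last $n-n_0$ curves, which are independent of $\widehat\delta$. Let $G_n'$ be the analogue of $G_n$ for these curves. Then, uniformly in $\mu$,
\begin{equation}\label{last}
|\widehat\mu_{\widehat\delta}-\mu|\le\omega(\cdot,\widehat\delta)+n^{-1/2}\big(|G_n'|+o_P(1)\big).
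\end{equation}

Let $\widetilde X_i$, $i\le n_0$, be the step functions of Section 3, centered at their average, and let the $\xi_i$ be independent standard normal variables. Given the data, $\widehat G=n_0^{-1/2}\sum_i\xi_i\widetilde X_i$ is Gaussian with covariance $\widehat R$. The errors contribute $O(p^{-1}\log^{2d}p)$ to its expected squared sup-norm. By the multiplier central limit theorems \cite[Theorems 2.9.2 and 2.9.6]{VW}, (A.1) implies that $n_0^{-1/2}\sum_i\xi_iZ_i$ converges weakly to $G$, and that its conditional law converges in probability in the bounded Lipschitz metric. Centering and averaging over the cubes change this process by $o_P(1)$, so the same holds for $\widehat G$. The law of $G_n'$ also converges to that of $G$ in this metric.

For fixed $\eta>0$, the functionals $f\mapsto(1-\eta^{-1}\sup_t(|f(t)|-v(t))_+)_+$ are bounded and Lipschitz, uniformly in $v$. Therefore, uniformly over bounded functions $v$,
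$$\Gamma(v-\eta)-o_P(1)\le\widehat\Gamma(v)\le\Gamma(v+\eta)+o_P(1),\qquad\PP\{|G_n'|\le v\}\ge\Gamma(v-\eta)-o(1).$$
In particular $\Gamma(\widehat v+\eta)\ge1-\gamma-o_P(1)$. Since $\min_tR(t,t)>0$, this forces $\widehat v+\eta\ge c_0$ with probability tending to $1$, where $c_0>0$ does not depend on $\eta$. As $\widehat v$ and $G_n'$ are independent, (\ref{last}) and (\ref{lc}) show that for small $\eta$ the coverage probability is at least
$$\E\,\Gamma(\widehat v-2\eta)-o(1)\ge(1-\gamma)\,\Gamma(c_0/2)^{6\eta/c_0}-o(1).$$
Letting $\eta\to0$ proves the first claim.

Finally, choose a continuous $v$ with $\Gamma(v)>1-\gamma$ and $\int v\le q_\gamma+\eta$. With probability tending to $1$, the step function equal to the supremum of $v+\eta$ on each cube satisfies the constraint that defines $\widehat v$. Hence $\int\widehat v\le q_\gamma+o_P(1)$, and (\ref{plug}) gives the second claim. \eop

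\end{document}
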